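\documentclass{ifacconf}
\usepackage{natbib}
\usepackage{amssymb,amsmath}
\usepackage[T1]{fontenc}
\usepackage{enumerate}

\newcommand{\mbb}{\mathbb}
\newcommand{\mb}{\mathbf}
\newcommand{\mc}{\mathcal}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\begin{frontmatter}

\title{Nested distributed MPC under a local Hautus condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a non-iterative distributed model predictive control scheme for constrained linear subsystems with coupled dynamics. Each controller uses only its local model, solves one convex problem per sample and transmits once. Recursive feasibility and exponential stability on a neighbourhood of the origin are proved under an inequality of Hautus type that each subsystem checks separately. The horizon, decay rate and guaranteed region depend on two constants from this test, and not on the graph. The test is strictly weaker than the invariant-set and decentralized stabilizability assumptions of nested distributed MPC: in an example with input delay, the admissible coupling grows by a factor exponential in the delay. For symmetric box constraints the test is sharp in the worst case. If a subsystem violates it strictly, copies of that subsystem can be connected, without enlarging the disturbance set, so that no controller whose information travels one link per sample has a region of attraction independent of the network size.
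\end{abstract}

\end{frontmatter}

\section{Introduction}

Model predictive control (MPC) handles constraints by optimizing over a model of the plant at every sample. When the plant is a large network, one would like to replace this optimization by small problems that are solved by the subsystems and linked by a limited exchange of messages. Many such schemes exist~\citep{Scattolini09}. The central difficulty is to retain constraint satisfaction and stability.

This paper concerns linear subsystems that are coupled through their states and inputs, and controllers that do not iterate within a sample. The usual tool here is tube MPC~\citep{MSR05}: interactions are regarded as disturbances, and each subsystem confines their effect to a robust invariant set~\citep{FS12,RFF14}. In the nested scheme of \citet{BHT17}, a main controller plans without regard to the interactions, and an ancillary predictive controller responds to the plans of the neighbours. Their main theorem asserts asymptotic stability. It assumes controllable subsystems, a robust control invariant (RCI) set for each of them, and that the associated local laws stabilize the whole network.

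Suitable local invariant sets are known to make an assumption of the last kind unnecessary~\citep{RFF14,HBT16}. The real restriction is that those sets must exist. Each subsystem has to withstand its interactions \emph{without warning}, so exchanging plans does not raise the coupling strength that the theorem allows. Robust invariant sets also underlie contract-based~\citep{LKF15} and recent clustering schemes~\citep{DHC26}. Other approaches iterate within the sample~\citep{ALMA23}, or build on a stabilizing controller designed for the network beforehand~\citep{SIOP25}. \citet{NS26} use one exchange and a finite-step small-gain certificate, and obtain practical stability under conditions on successive predictions. Without constraints, stabilizability is enough if states are shared over sufficiently many links and the graph grows subexponentially~\citep{SLQ+23}.

We show that a nested controller needs no robust invariant set for its interactions. Every correction is announced to the neighbours, who correct for it in turn at the next sample. Corrections are confined to sets that may be narrow at the start of the horizon and wide later, so a subsystem can pass on a large disturbance provided that it gives enough notice. The resulting theorem gives exponential stability under a single local test (Assumption~\ref{as:hautus}). The test follows from the hypotheses of \citet{BHT17}, and also holds in cases far outside them. Where their design procedure succeeds, a start-up rule recovers their whole region of attraction. For symmetric box constraints, and controllers whose information travels one link per sample, no better test can be based on the local model and disturbance set, except possibly in the case of equality.

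Several ingredients are borrowed. Superposing planned responses and feeding back the mismatch is the structure of system level controllers~\citep{Ho20}. Time-weighted norms are standard in waveform relaxation~\citep{LRS82}, and control with a finite speed of information was studied by \citet{BV05}. Our design uses the concentration of Bergman kernels~\citep{Berezin75} and their use as building blocks~\citep{CR80}. The converse adapts the rank-one perturbation behind the distance to uncontrollability~\citep{Eising84}.

Section~\ref{sec:problem} states the problem and the test, and Section~\ref{sec:alg} gives the algorithm. The main theorem is in Section~\ref{sec:stab}. Section~\ref{sec:design} contains the design that completes its proof, the comparison with RCI designs, and the converse. Section~\ref{sec:example} works through an example.

\emph{Notation:} Minkowski addition is written $\oplus$. A C-set is compact, convex and contains the origin; a PC-set also has the origin in its interior. A set $\Omega$ is symmetric if $\Omega=-\Omega$. The gauge of a C-set $\Omega$ at $x$ is $\inf\{s\ge0:x\in s\Omega\}$. The norm $\|\cdot\|$ is Euclidean, and $\mbb{B}$ is its closed unit ball in complex space. The letters $y$ and $g$ denote complex row vectors. Bold letters denote sequences indexed by $k=0,\dots,H-1$, taken to be zero for other $k$. Matrices act on sequences term by term.

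\section{Problem Statement}\label{sec:problem}

The plant consists of subsystems $i\in\mc{M}=\{1,\dots,M\}$, with states $x_i\in\mbb{R}^{n_i}$, inputs $u_i\in\mbb{R}^{m_i}$ and dynamics
\begin{equation}\label{eq:plant}
x_i^+=F_{ii}z_i+w_i,\qquad w_i=\sum_{j\in\mc{N}_i}F_{ij}z_j.
\end{equation}
Here $z_i=(x_i,u_i)$, $F_{ij}=[A_{ij}\ B_{ij}]$ and $\mc{N}_i=\{j\ne i:F_{ij}\ne0\}$. We write $\Pi=[I\ 0]$, so that $x_i=\Pi z_i$. The task is to regulate the state to the origin subject to
\[
z_i\in\mbb{Z}_i\triangleq\mbb{X}_i\times\mbb{U}_i.
\]
The controllers rank plans by positive definite quadratic stage costs $\ell_i(z_i)$.

\begin{assum}\label{as:sets}
Every $\mbb{X}_i$ and $\mbb{U}_i$ is a PC-set.
\end{assum}

To measure the coupling, define for a nonempty bounded real set $\Omega$
\[
|g|_\Omega\triangleq\frac14\int_0^{2\pi}\sup_{z\in\Omega}\re(e^{\mathrm{i}\varphi}gz)\dd\varphi.
\]
This is a complex seminorm in $g$. It is monotone in $\Omega$, and
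\[
|g|_{\Omega\oplus\Omega'}=|g|_\Omega+|g|_{\Omega'},\qquad |y|_{F\Omega}=|yF|_\Omega
\]
for real matrices $F$. For the segment $[-1,1]w$ it equals $|gw|$, and for the unit cube it equals $\|g\|_1$. Let
\[
T_i(\zeta)\triangleq\Pi-\zeta F_{ii}=[\,I-\zeta A_{ii}\quad -\zeta B_{ii}\,].
\]

\begin{assum}[Local Hautus condition]\label{as:hautus}
There are symmetric PC-sets $\mbb{Y}_i\subseteq\mbb{Z}_i$ such that, with $\mbb{W}_i\triangleq\bigoplus_{j\in\mc{N}_i}F_{ij}\mbb{Y}_j$,
\begin{equation}\label{eq:test}
|y|_{\mbb{W}_i}<|yT_i(\zeta)|_{\mbb{Y}_i}
\end{equation}
for all $i\in\mc{M}$, all $y\ne0$ and all complex $\zeta$ with $|\zeta|\le1$.
\end{assum}

For symmetric constraints the first choice to try is $\mbb{Y}_i=\mbb{Z}_i$. If these sets are unit cubes, the test reads
\[
\sum_{j\in\mc{N}_i}\bigl\|y[A_{ij}\ B_{ij}]\bigr\|_1<\bigl\|y[I-\zeta A_{ii}\ \ \zeta B_{ii}]\bigr\|_1.
\]
Without coupling, it is the Hautus test for stabilizability of $(A_{ii},B_{ii})$.

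The test does not depend on the state coordinates. We scale these so that $\mbb{X}_i$ and $F_{ii}\mbb{Y}_i$ lie in $\mbb{B}$. By compactness, Assumption~\ref{as:hautus} provides $\kappa\in[0,1)$ and $\gamma\ge1$ such that
\begin{equation}\label{eq:constants}
|y|_{\mbb{W}_i}\le\kappa|yT_i(\zeta)|_{\mbb{Y}_i},\qquad
\|y\|\le\gamma|yT_i(\zeta)|_{\mbb{Y}_i}
\end{equation}
for all $i$, all $y$ and all $|\zeta|\le1$.

\section{Nested Distributed MPC}\label{sec:alg}

A \emph{plan} for subsystem $i$ is a sequence $\mb{z}$ of $H$ state--input pairs. The forcing that it requires is the sequence
\[
(\mc{T}_i\mb{z})(k)\triangleq\Pi\mb{z}(k)-F_{ii}\mb{z}(k-1),\quad 0\le k<H.
\]
Let $\iota x\triangleq(x,0,\dots,0)$. Then $\mc{T}_i\mb{z}=\iota x$ says that $\mb{z}$ is a trajectory of the uncoupled subsystem starting from $x$.

Controller $i$ is given a \emph{plan set}. This is a C-set $\mc{P}_i\subseteq\mbb{Z}_i^H$ for which
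\[
\mc{D}_i\triangleq\{x:\iota x\in\mc{T}_i\mc{P}_i\}
\]
is a PC-set. Let $\psi_i$ be the gauge of $\mc{D}_i$. The controllers share the horizon $H$, a tuning parameter $\Lambda\ge1$, and scaling constants $\alpha>0$ and $\beta,\xi\ge0$ with
\[
\alpha+\beta+\xi=1.
\]
At time $t$, controller $i$ computes a scale $\sigma_i(t)$ and an increment $\mb{z}_i^t\in\sigma_i(t)\mc{P}_i$, whose $k$th term refers to time $t+k$.

\subsection{Main optimal control problem}

The first plan neglects the interactions. With $\sigma_i(0)=\min\{\alpha,\Lambda\psi_i(x_i(0))\}$, it is the solution $\mb{z}_i^0$ of
\begin{equation}\label{eq:main}
\begin{aligned}
&\min_{\mb{z}}\ \sum_{k=0}^{H-1}\ell_i(\mb{z}(k))\\
&\text{subject to }\ \mc{T}_i\mb{z}=\iota x_i(0),\quad\mb{z}\in\sigma_i(0)\mc{P}_i.
\end{aligned}
\end{equation}
This problem is solved once, and all later revisions are made by the ancillary controller. The plan need not end at the origin.

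\subsection{Ancillary optimal control problem}

At time $t\ge1$, controller $i$ holds the sum of its earlier increments, and knows the disturbance announced at the previous sample:
\[
\bar{\mb{z}}_i^t(k)=\sum_{\tau=0}^{t-1}\mb{z}_i^\tau(t+k-\tau),\qquad
\bar{\mb{w}}_i^t=\sum_{j\in\mc{N}_i}F_{ij}\mb{z}_j^{t-1}.
\]
From the measured state it forms the unplanned error and the new scale,
\begin{align}
\hat e_i(t)&=x_i(t)-\Pi\bar{\mb{z}}_i^t(0)-\bar{\mb{w}}_i^t(0),\label{eq:error}\\
\sigma_i(t)&=\beta\max_{j\in\mc{N}_i}\sigma_j(t-1)+\psi_i(\hat e_i(t)),\label{eq:scale}
\end{align}
where an empty maximum is zero. The increment $\mb{z}_i^t$ solves
\begin{equation}\label{eq:anc}
\begin{aligned}
&\min_{\mb{z}}\ \sum_{k=0}^{H-1}\ell_i\bigl(\bar{\mb{z}}_i^t(k)+\mb{z}(k)\bigr)\\
&\text{subject to }\ \mc{T}_i\mb{z}=\bar{\mb{w}}_i^t+\iota\hat e_i(t),\quad\mb{z}\in\sigma_i(t)\mc{P}_i.
\end{aligned}
\end{equation}
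Both problems are strictly convex and involve the variables of one subsystem only.

\subsection{Distributed Control Algorithm}

\begin{alg}[Controller of subsystem $i$]\label{alg}~

\textbf{Initial data}: $F_{ii}$ and $F_{ij}$ for $j\in\mc{N}_i$; the set $\mc{P}_i$; the constants $\alpha$, $\beta$, $\Lambda$; $\bar{\mb{z}}_i^0=0$.

\textbf{Online routine}, for $t=0,1,\dots$:
\begin{enumerate}
\item Measure $x_i(t)$.
\item If $t=0$, solve \eqref{eq:main}. Otherwise evaluate \eqref{eq:error}--\eqref{eq:scale} and solve \eqref{eq:anc}.
\item Apply the input part of $\bar{\mb{z}}_i^t(0)+\mb{z}_i^t(0)$.
\item Send $(\mb{z}_i^t,\sigma_i(t))$ to every $j$ with $i\in\mc{N}_j$.
\item Store $\bar{\mb{z}}_i^{t+1}(k)=\bar{\mb{z}}_i^t(k+1)+\mb{z}_i^t(k+1)$, $0\le k<H$.
\end{enumerate}
\end{alg}

A message is not needed until the following sample. There is no RCI law, and no fallback for an infeasible ancillary problem.

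\section{Recursive feasibility and stability}\label{sec:stab}

The analysis rests on two design conditions. The first says that whatever the neighbours announce can be absorbed by a plan of smaller scale. The second says that a plan leaves only a small state behind when it ends.

\begin{assum}\label{as:plan}
For each $i\in\mc{M}$,
\begin{gather}
\bigoplus_{j\in\mc{N}_i}F_{ij}\mc{P}_j\subseteq\beta\,\mc{T}_i\mc{P}_i,\label{eq:absorb}\\
F_{ii}\mb{z}(H-1)\in\xi\mc{D}_i\quad\text{for all }\mb{z}\in\mc{P}_i.\label{eq:terminal}
\end{gather}
\end{assum}

Put $s(t)=\max_i\sigma_i(t)$, with $s(t)=0$ for $t<0$, and $\bar s(t)=\sum_{\tau\ge t}s(\tau)$.

\begin{prop}[Recursive feasibility]\label{prop:feas}
Let Assumptions~\ref{as:sets} and~\ref{as:plan} hold, and let $x_i(0)\in\alpha\mc{D}_i$ for all $i$. Then
\begin{enumerate}[(i)]
\item every problem in Algorithm~\ref{alg} is feasible;
\item $s(t)\le\beta s(t-1)+\xi s(t-H)$ for $t\ge1$;
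\item $z_i(t)\in\mbb{Z}_i$ for all $i$ and $t$.
\end{enumerate}
\end{prop}

\begin{pf}
For (i), the main problem is feasible because $\psi_i(x_i(0))\le\sigma_i(0)$. Suppose that all problems up to time $t-1$ have been solved, and let $\sigma=\max_{j\in\mc{N}_i}\sigma_j(t-1)$. By \eqref{eq:absorb}, $\bar{\mb{w}}_i^t\in\beta\sigma\mc{T}_i\mc{P}_i$. By the definition of $\mc{D}_i$, $\iota\hat e_i(t)\in\psi_i(\hat e_i(t))\mc{T}_i\mc{P}_i$. Convexity puts the sum in $\sigma_i(t)\mc{T}_i\mc{P}_i$, so \eqref{eq:anc} is feasible.

For (ii), the equality constraint at $k=0$ makes $x_i(t)$ the state part of $\bar{\mb{z}}_i^t(0)+\mb{z}_i^t(0)$. Hence
\begin{equation}\label{eq:sum}
z_i(t)=\sum_{\tau=0}^t\mb{z}_i^\tau(t-\tau).
\end{equation}
Insert \eqref{eq:sum} at time $t-1$ into \eqref{eq:plant}, and set $\bar{\mb{w}}_i^0=0$. This gives
\[
x_i(t)=\bar{\mb{w}}_i^t(0)+\sum_{k=1}^{t}\bigl[F_{ii}\mb{z}_i^{t-k}(k-1)+\bar{\mb{w}}_i^{t-k}(k)\bigr].
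\]
The bracket equals $\Pi\mb{z}_i^{t-k}(k)$ for $k<H$, equals $F_{ii}\mb{z}_i^{t-H}(H-1)$ for $k=H$, and vanishes for $k>H$. Therefore
\begin{equation}\label{eq:mismatch}
\hat e_i(t)=\begin{cases}0,&t<H,\\F_{ii}\mb{z}_i^{t-H}(H-1),&t\ge H.\end{cases}
\end{equation}
By \eqref{eq:terminal}, $\psi_i(\hat e_i(t))\le\xi s(t-H)$, and (ii) follows from \eqref{eq:scale}.

For (iii), summing (ii) over $1\le t\le L$ gives
\[
\sum_{t=0}^Ls(t)\le s(0)+(1-\alpha)\sum_{t=0}^Ls(t).
\]
Thus $\bar s(t)\le s(0)/\alpha\le1$ for all $t$. Only terms with $\tau>t-H$ contribute to \eqref{eq:sum}, and $\mc{P}_i\subseteq\mbb{Z}_i^H$. Consequently
\begin{equation}\label{eq:tail}
z_i(t)\in\bar s(t-H+1)\,\mbb{Z}_i,
\end{equation}
which proves the claim.\qed
\end{pf}

We can now state the main result. Its second part shows that Assumption~\ref{as:plan} asks nothing of the plant beyond the local test.

\begin{thm}[Exponential stability]\label{thm:main}
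Let Assumption~\ref{as:sets} hold.
\begin{enumerate}[(i)]
\item Under Assumption~\ref{as:plan}, Algorithm~\ref{alg} is recursively feasible, satisfies the constraints and exponentially stabilizes the origin from $\prod_i\alpha\mc{D}_i$. Precisely, for all $i$ and $t$,
\begin{equation}\label{eq:decay}
z_i(t)\in\frac{s(0)}{\alpha}(1-\alpha)^{\lfloor t/H\rfloor}\,\mbb{Z}_i,
\end{equation}
where $s(0)=\min\{\alpha,\Lambda\max_j\psi_j(x_j(0))\}$.
\item Let Assumption~\ref{as:hautus} hold with the constants in \eqref{eq:constants}, and put $K=\lceil(30\gamma/(1-\kappa))^2\rceil$. Then there are plan sets that satisfy Assumption~\ref{as:plan} with
\[
\alpha=\xi=\frac{1-\kappa}4,\qquad H=1+\lceil4K^{3/2}\ln K\rceil,
\]
and $\alpha\mc{D}_i\supseteq K^{-K}\mbb{X}_i$. The set $\mc{P}_i$ depends only on $\mbb{Y}_i$ and $K$.
\end{enumerate}
\end{thm}

\begin{pf}
For (i), sum the inequality of Proposition~\ref{prop:feas}(ii) from $t\ge1$ onwards. Since $\bar s$ is non-increasing,
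\begin{equation}\label{eq:tailrec}
\bar s(t)\le\beta\bar s(t-1)+\xi\bar s(t-H)\le(1-\alpha)\bar s(t-H).
\end{equation}
This can be applied $\lfloor t/H\rfloor$ times to $\bar s(t-H+1)$. Together with $\bar s\le s(0)/\alpha$ and \eqref{eq:tail}, it gives \eqref{eq:decay}. The same bound holds for every term of the stored plan $\bar{\mb{z}}_i^t$.

Part (ii) is Proposition~\ref{prop:design} below.\qed
\end{pf}

\section{Selection of the plan sets}\label{sec:design}

Assumption~\ref{as:hautus} lets a subsystem absorb its interactions at each single point $\zeta$ of the disc. A plan that starts at the present time, however, corresponds to a \emph{holomorphic} function of $\zeta$, and the pointwise solutions need not form one. We therefore build plans from holomorphic kernels, each concentrated near one point, and solve for each kernel separately.

\subsection{Revision of weighted Bergman kernels}

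Let $\Delta$ be the open unit disc and $m$ the area measure with $m(\Delta)=1$. For an integer $K\ge2$ and a bounded measurable vector function $c$ on $\Delta$, define
\begin{gather*}
(\Sigma c)(\zeta)=\int_\Delta E(\zeta,a)\,c(a)\dd m(a),\\
E(\zeta,a)=(2K-1)\frac{(1-|a|^2)^{K-2}}{(1-\bar a\zeta)^{2K}}.
\end{gather*}
The function $\Sigma c$ is holomorphic on $\Delta$. Let $\varpi(\zeta)=(1-|\zeta|^2)^K$. The reproducing formula~\citep[Section~1.1]{HKZ00} states that
\begin{equation}\label{eq:reproduce}
f=\Sigma(\varpi f)
\end{equation}
for every holomorphic $f$ that is integrable against $(1-|a|^2)^{2K-2}\dd m(a)$. In particular, it holds whenever $\varpi f$ is bounded.

Fix $\zeta\in\Delta$ and substitute $b=(\zeta-a)/(1-\bar\zeta a)$. Then
\[
1-|b|^2=\frac{(1-|\zeta|^2)(1-|a|^2)}{|1-\bar\zeta a|^2},
\]
and the Jacobian is $(1-|\zeta|^2)^2/|1-\bar\zeta a|^4$. It follows that
\begin{multline}\label{eq:measure}
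\varpi(\zeta)|E(\zeta,a)|\dd m(a)\\=(2K-1)(1-|b|^2)^{K-2}\dd m(b).
\end{multline}
This measure has mass $(2K-1)/(K-1)\le3$. After normalization, the mean of $|b|^2$ is $1/K$, so the mean of $|b|$ is at most $K^{-1/2}$. Put $r=1+K^{-1/2}$. Since $|r\zeta-a|\le K^{-1/2}+2|b|$,
\begin{equation}\label{eq:concentrate}
\varpi(\zeta)\int_\Delta|r\zeta-a|\,|E(\zeta,a)|\dd m(a)\le\frac9{\sqrt K}.
\end{equation}

\subsection{Design procedure for each subsystem}

For $f(\zeta)=\sum_kf_k\zeta^k$, let $[f]$ be the sequence $r^{-k}\re f_k$, $0\le k<H$. Comparing coefficients shows that
\begin{equation}\label{eq:symbol}
\mc{T}_i[f]=[\,\zeta\mapsto T_i(r\zeta)f(\zeta)\,].
\end{equation}
For a complex C-set $\Omega$, define
\[
\mc{S}(\Omega)=\{[\Sigma c]:\ c\colon\Delta\to\Omega\text{ measurable}\}.
\]
This is a C-set, because it is a continuous linear image of a weakly compact convex subset of $L^2(m)$ that contains zero. With $K$ and $H$ as in Theorem~\ref{thm:main}(ii), the design has two steps.

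\begin{enumerate}
\item Form the complex set
\[
\mbb{Y}_i^{\mbb{C}}=\{c:|gc|\le|g|_{\mbb{Y}_i}\text{ for all }g\}.
\]
\item Put $\mc{Q}_i=\mc{S}(\mbb{Y}_i^{\mbb{C}})$ and $\mc{P}_i=p^{-1}\mc{Q}_i$, where $p=3(1+\sqrt K)^K$.
\end{enumerate}

The set $\mbb{Y}_i^{\mbb{C}}$ is a C-set and is closed under multiplication by complex numbers of modulus at most one. By the Hahn--Banach theorem, its support function $g\mapsto\max_c\re(gc)$ is $|g|_{\mbb{Y}_i}$. For real $g$ this is also the support function of the symmetric set $\mbb{Y}_i$. Moreover, $F_{ii}\mbb{Y}_i\subseteq\mbb{B}$ gives $|yF_{ii}|_{\mbb{Y}_i}\le(\pi/2)\|y\|$. Hence
\begin{equation}\label{eq:Yfacts}
\re c\in\mbb{Y}_i,\quad\|F_{ii}c\|\le\pi/2\qquad\text{for }c\in\mbb{Y}_i^{\mbb{C}}.
\end{equation}

\begin{lem}\label{lem:transfer}
Let $\Omega$ be a complex C-set and $\sigma\ge0$. If $\Omega\subseteq\sigma T_i(a)\mbb{Y}_i^{\mbb{C}}$ for all $a\in\Delta$, then, with $\delta=15/\sqrt K$,
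\[
\mc{S}(\Omega)\subseteq\sigma\mc{T}_i\mc{Q}_i\oplus\sigma\delta\,\mc{S}(\mbb{B}).
\]
\end{lem}

\begin{pf}
Let $w\colon\Delta\to\Omega$ be measurable. Since $T_i$ is continuous and $\mbb{Y}_i^{\mbb{C}}$ is compact, Filippov's selection theorem~\citep[Section~8.2]{AF90} gives a measurable $c\colon\Delta\to\sigma\mbb{Y}_i^{\mbb{C}}$ with $T_i(a)c(a)=w(a)$. The holomorphic function
\begin{align*}
e(\zeta)&=(\Sigma w)(\zeta)-T_i(r\zeta)(\Sigma c)(\zeta)\\
&=\int_\Delta E(\zeta,a)(r\zeta-a)F_{ii}c(a)\dd m(a)
\end{align*}
satisfies $\varpi\|e\|\le9\pi\sigma/(2\sqrt K)\le\sigma\delta$, by \eqref{eq:concentrate} and \eqref{eq:Yfacts}. By \eqref{eq:reproduce}, $[e]\in\sigma\delta\mc{S}(\mbb{B})$. By \eqref{eq:symbol}, $[\Sigma w]=\mc{T}_i[\Sigma c]+[e]$, where $[\Sigma c]\in\sigma\mc{Q}_i$.\qed
\end{pf}

\begin{prop}\label{prop:design}
Under Assumptions~\ref{as:sets} and~\ref{as:hautus}, the sets $\mc{P}_i$ have the properties stated in Theorem~\ref{thm:main}(ii).
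\end{prop}

\begin{pf}
The set $\Omega_i=\bigoplus_{j\in\mc{N}_i}F_{ij}\mbb{Y}_j^{\mbb{C}}$ has support function $|y|_{\mbb{W}_i}$. So \eqref{eq:constants} says that, for all $a\in\Delta$,
\[
\Omega_i\subseteq\kappa T_i(a)\mbb{Y}_i^{\mbb{C}},\qquad\mbb{B}\subseteq\gamma T_i(a)\mbb{Y}_i^{\mbb{C}}.
\]
The choice of $K$ gives $\gamma\delta\le(1-\kappa)/2$. Apply Lemma~\ref{lem:transfer} to $\mbb{B}$, and subtract the support function of $\gamma\delta\mc{S}(\mbb{B})$ from both sides. The result is
\begin{equation}\label{eq:ball}
\mc{S}(\mbb{B})\subseteq\frac{\gamma}{1-\gamma\delta}\mc{T}_i\mc{Q}_i\subseteq2\gamma\mc{T}_i\mc{Q}_i.
\end{equation}
Now apply the lemma to $\Omega_i$, and use the first inclusion in \eqref{eq:ball}:
\[
\bigoplus_{j\in\mc{N}_i}F_{ij}\mc{Q}_j\subseteq\mc{S}(\Omega_i)\subseteq\frac{\kappa}{1-\gamma\delta}\mc{T}_i\mc{Q}_i.
\]
The factor is at most $2\kappa/(1+\kappa)\le(1+\kappa)/2=\beta$. Dividing by $p$ proves \eqref{eq:absorb}.

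Next, let $x$ be real with $\|x\|\le1$. Formula \eqref{eq:reproduce}, applied to the constant function $x$, gives $\iota x\in\mc{S}(\mbb{B})$. By \eqref{eq:ball}, $\alpha\mc{D}_i$ therefore contains the real ball of radius
\begin{equation}\label{eq:radius}
\frac{\alpha}{2\gamma p}\ge\frac1{3\sqrt K(1+\sqrt K)^K}\ge K^{-K},
\end{equation}
where we used $K\ge900$. Thus $\mc{D}_i$ is a PC-set and $\alpha\mc{D}_i\supseteq K^{-K}\mbb{X}_i$.

Finally, let $f=\Sigma c$, where $c$ takes values in $\mbb{Y}_i^{\mbb{C}}$. By \eqref{eq:measure}, $\varpi f$ takes values in $3\mbb{Y}_i^{\mbb{C}}$. On the circle $|\zeta|=r^{-1/2}$ we have $3/\varpi=p$, so Cauchy's formula gives $f_k\in pr^{k/2}\mbb{Y}_i^{\mbb{C}}$. In view of \eqref{eq:Yfacts}, every $\mb{z}\in\mc{P}_i$ satisfies
\[
\mb{z}(k)\in r^{-k/2}\mbb{Y}_i\subseteq\mbb{Z}_i.
\]
Hence $\mc{P}_i$ is a plan set. Since $\ln r\ge1/(2\sqrt K)$, we also have
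\[
\|F_{ii}\mb{z}(H-1)\|\le r^{-(H-1)/2}\le K^{-K}.
\]
With \eqref{eq:radius} and $\xi=\alpha$, this proves \eqref{eq:terminal}.\qed
\end{pf}

For small $\epsilon>0$, each of these symmetric sets may be replaced by a polytope between $(1-\epsilon)\mc{P}_i$ and $\mc{P}_i$. Assumption~\ref{as:plan} then holds with $\beta$ and $\xi$ divided by $1-\epsilon$, and \eqref{eq:main} and \eqref{eq:anc} become quadratic programs.

\begin{rem}\label{rem:small}
The general design is meant to reach the limit of admissible coupling, and its region is very small: the factor $K^{-K}$ is $\exp(-O(\gamma^2\ln\gamma))$ as $\gamma\to\infty$ with $\kappa$ fixed. Apart from the logarithm, this order cannot be improved in terms of $\kappa$ and $\gamma$.

To see this, take one uncoupled subsystem with scalar states $v_1^+=a_0u$ and $v_{k+1}^+=a_kv_k$, $1\le k<n$, where $a_k=(4-2k/n)^{1/2}$. Let $\mbb{Y}=\mbb{Z}=\{\|v\|\le1,\ |u|\le1\}$. With $y_0=y_{n+1}=0$, expanding the squares gives
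\begin{align*}
\|yT(\zeta)\|^2&=\sum_{k=0}^n|y_k-\zeta a_ky_{k+1}|^2\\
&=\sum_{k=0}^n|y_{k+1}-\bar\zeta a_ky_k|^2+\frac{2|\zeta|^2}n\|y\|^2.
\end{align*}
Also $\|yT(\zeta)\|\ge\|y\|/2$ for $|\zeta|\le1/4$, and $|g|_{\mbb{Y}}\ge\|g\|/\sqrt2$. After a rescaling by an absolute constant, \eqref{eq:constants} holds with $\kappa=0$ and $\gamma=O(\sqrt n)$. Yet $|v_n(n-1)|\ge2^{(n-1)/2}|v_1(0)|$ for every input. The factor $2^{-(n-1)/2}$ therefore bounds the region of any controller.
\end{rem}

\subsection{Comparison with the RCI design}

The theorem of \citet{BHT17} uses positive scalings $\alpha_i^x,\alpha_i^u$ for the main problem, positive $\beta_i^x,\beta_i^u$ for the ancillary problem, and $\xi_i^x,\xi_i^u\ge0$. The three state scalings sum to at most one, as do the three input scalings. Put
\[
\mbb{Y}_i'=(1-\alpha_i^x)\mbb{X}_i\times(1-\alpha_i^u)\mbb{U}_i.
\]
Its hypotheses include the following two, for each $i$.
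\begin{enumerate}[(a)]
\item The pair $(A_{ii},B_{ii})$ is controllable.
\item There are a nonempty set $\mc{R}_i\subseteq\xi_i^x\mbb{X}_i$ and a law $\mu_i\colon\mc{R}_i\to\xi_i^u\mbb{U}_i$ that keeps $\mc{R}_i$ invariant for all disturbances in $\hat{\mbb{W}}_i=\bigoplus_{j\in\mc{N}_i}F_{ij}\mbb{Y}_j'$.
\end{enumerate}

\begin{prop}\label{prop:implies}
Assumption~\ref{as:sets}, (a) and (b) imply Assumption~\ref{as:hautus}.
\end{prop}

\begin{pf}
Let $G=\{(e,\mu_i(e)):e\in\mc{R}_i\}$. Then $F_{ii}G\oplus\hat{\mbb{W}}_i\subseteq\Pi G$. Since $\beta_i^x,\beta_i^u>0$, there is a $\kappa<1$ with $G\subseteq\kappa\mbb{Y}_i'$. For $|\zeta|\le1$,
\begin{align*}
|y|_{\hat{\mbb{W}}_i}&\le|y\Pi|_G-|yF_{ii}|_G\le|y\Pi|_G-|\zeta yF_{ii}|_G\\
&\le|yT_i(\zeta)|_G\le\kappa|yT_i(\zeta)|_{\mbb{Y}_i'}.
\end{align*}
By (a), $yT_i(\zeta)\ne0$ when $y\ne0$, so the strict inequality \eqref{eq:test} holds for the sets $\mbb{Y}_i'$. Now take $\mbb{Y}_i=\epsilon(\mbb{Y}_i'\oplus(-\mbb{Y}_i'))$, with a common $\epsilon>0$ so small that $\mbb{Y}_i\subseteq\mbb{Z}_i$. This multiplies both sides of the test by $2\epsilon$.\qed
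\end{pf}

The design procedure of \citet{BHT17} obtains the scalings from the linear program of \citet{RKM+07}. When it succeeds, it returns matrices $\Phi_{il}$, $0\le l\le h$, such that $\Pi\Phi_{i0}=I$, $\Pi\Phi_{i,l+1}=F_{ii}\Phi_{il}$, $\Phi_{ih}=0$ and
\begin{equation}\label{eq:lp}
\bigoplus_{l<h}\Phi_{il}\bigoplus_{j\in\mc{N}_i}F_{ij}\mbb{Z}_j\subseteq\mbb{Y}_i'.
\end{equation}
Their region of attraction is $\prod_i\bar{\mc{X}}_i^N$. Here $\bar{\mc{X}}_i^N$ consists of the states that the uncoupled subsystem can steer to zero in $N$ steps within $\alpha_i^x\mbb{X}_i\times\alpha_i^u\mbb{U}_i$. These sets grow with $N$, so we may take $N\ge\max_in_i$.

To accommodate unequal scalings, we use the following \emph{start-up rule}. Take as $\mb{z}_i^0$ the cheapest such trajectory, padded with zeros, and let $\sigma_i(0)$ be its gauge in $\mc{P}_i$. For $1\le t<H$, take
\begin{equation}\label{eq:linear}
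\mb{z}_i^t(k)=\sum_{l<h}\Phi_{il}\bar{\mb{w}}_i^t(k-l),\quad0\le k<H.
\end{equation}

\begin{prop}\label{prop:region}
Let Assumption~\ref{as:sets}, (a) and \eqref{eq:lp} hold. There are plan sets of the form $\prod_kp_k\mbb{Z}_i$ that satisfy Assumption~\ref{as:plan} and with which Algorithm~\ref{alg}, under the start-up rule, is recursively feasible, satisfies the constraints and is exponentially stabilizing on all of $\prod_i\bar{\mc{X}}_i^N$.
\end{prop}

\begin{pf}
Let $\eta=1-\min_i\min\{\alpha_i^x,\alpha_i^u\}$. Choose $\varrho\in(0,1)$ with $\beta\triangleq\eta\varrho^{-h}<1$, and put $p_k=\varrho^{\max\{0,k-N\}}$ and $H>N$. The response \eqref{eq:linear} solves $\mc{T}_i\mb{z}=\bar{\mb{w}}$. Since $p_{k-l}\le\varrho^{-h}p_k$ for $l<h$, inclusion \eqref{eq:lp} gives \eqref{eq:absorb}. By (a), $\mc{D}_i$ contains a neighbourhood of the origin that does not depend on $H$. Hence \eqref{eq:terminal} holds with $\xi\to0$, and so $\alpha\to1-\beta$, as $H\to\infty$.

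By \eqref{eq:mismatch}, the increments \eqref{eq:linear} are feasible for \eqref{eq:anc}. The proofs of ancillary feasibility, of Proposition~\ref{prop:feas}(ii) and of \eqref{eq:decay} used neither optimality nor the value of $s(0)$, so they still apply. Now $\sigma_i(0)\le1$, and $\mb{z}_i^0$ is linear in $x_i(0)$ near the origin. Thus $s(0)$ is at most a constant times $\max_i\|x_i(0)\|$, and \eqref{eq:decay} gives exponential stability.

It remains to check the constraints. For $t<H$, \eqref{eq:sum} and \eqref{eq:linear} give
\[
z_i(t)=\mb{z}_i^0(t)+\sum_{l<h}\Phi_{il}w_i(t-1-l),
\]
with $w_i=0$ at negative times. This lies in $\mbb{Z}_i$, by \eqref{eq:lp} and induction on $t$.

For later times, note that $s(\tau)\le\beta^\tau$ when $\tau<H$. The first inequality in \eqref{eq:tailrec} then gives $(1-\beta)\bar s(H)\le\beta^H+\xi/\alpha$. By \eqref{eq:sum}, for every $t\ge H$ the gauge of $z_i(t)$ in $\mbb{Z}_i$ is at most
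\[
\sum_{\tau=0}^{H-1}\beta^\tau\varrho^{H-\tau-N}+\frac{\beta^H+\xi/\alpha}{1-\beta}.
\]
This tends to zero as $H\to\infty$, so it is below one for large $H$.\qed
\end{pf}

\subsection{Limits of local design}

A local design sees a model $F_0=[A_0\ B_0]$, a constraint set $\mbb{Z}=\mbb{X}\times\mbb{U}$ and a disturbance set $\mbb{W}$. Call a network \emph{compatible} with these data if all its subsystems have model $F_0$ and constraint set $\mbb{Z}$, and $\bigoplus_{j\in\mc{N}_i}F_{ij}\mbb{Z}\subseteq\mbb{W}$ for all $i$. Let $\mbb{Z}$ be a symmetric box. Sums of linear images of such boxes are zonotopes, so we take $\mbb{W}=\bigoplus_a[-1,1]w_a$ with finitely many generators $w_a$. Write $T(\zeta)=\Pi-\zeta F_0$.

If $|y|_{\mbb{W}}<|yT(\zeta)|_{\mbb{Z}}$ for all $y\ne0$ and $|\zeta|\le1$, Theorem~\ref{thm:main} stabilizes every compatible network from $(\rho\mbb{X})^M$, with the same $\rho>0$ for all of them.

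For the converse, say that a deterministic controller has \emph{unit speed}, with integer head start $d_0\ge0$, if $u_i(t)$ depends only on the initial states within $t+d_0$ links of $i$. Links may be followed in either direction. The controller may be nonlinear and time-varying, and may know the whole model. By induction on $t$, any controller whose messages to neighbours are used one sample later has unit speed with $d_0=0$. This includes Algorithm~\ref{alg}. The algorithm of \citet{BHT17} has unit speed with $d_0=1$, because the plans that it exchanges depend only on the sender's initial state.

\begin{thm}[Sharpness]\label{thm:sharp}
Let $\mbb{Z}$ and $\mbb{W}$ be as above, and suppose that $|y|_{\mbb{W}}>|yT(\zeta)|_{\mbb{Z}}$ for some $y$ and some $|\zeta|\le1$. Then there are an integer $J$, a number $q<1$ and, for every $L$, a compatible network of $J(L+1)$ subsystems with $|\mc{N}_i|\le J$, such that the following holds. If a unit-speed controller with $d_0\le L$ satisfies the state constraints from every initial state in $(\rho\mbb{X})^M$, then
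\[
\rho\le C(L+1)q^L,
\]
where $C$ depends only on the local data and $d_0$.
\end{thm}

\begin{pf}
Scale the coordinates so that $\mbb{Z}$ is the unit cube. By continuity we may assume $0<|\zeta|<1$. Put $g=yT(\zeta)$ and $\Theta=\sum_a|yw_a|$, so that $\|g\|_1<\Theta$. Choose $\eta\in(0,1)$ and $J\ge3$ with
\[
\|g\|_1\le\eta\Theta\cos(\pi/J).
\]
Choose $\phi_a$ of modulus one with $\phi_ayw_a=|yw_a|$. The complex matrix $G=(\eta\Theta)^{-1}\sum_a\phi_aw_ag$ satisfies $\eta yG=g$, that is,
\begin{equation}\label{eq:null}
y(\zeta F_0+\eta G)=y\Pi.
\end{equation}

We realize $G$ by real couplings. Let $\omega$ and $\nu$ range over the $J$th roots of unity. Their convex hull contains the disc of radius $\cos(\pi/J)$, so there are $\theta_{ab\omega}\ge0$ with
\[
\sum_\omega\theta_{ab\omega}\,\omega=\frac{\phi_ag_b}{\eta\Theta},\qquad
\sum_\omega\theta_{ab\omega}\le\frac{|g_b|}{\eta\Theta\cos(\pi/J)}.
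\]
Let $G_\omega$ be the real matrix whose $b$th column is $\sum_a\theta_{ab\omega}w_a$. Then $\sum_\omega\omega G_\omega=G$. Also $\bigoplus_\omega G_\omega\mbb{Z}\subseteq\mbb{W}$, because $\sum_{b,\omega}\theta_{ab\omega}\le1$ for each $a$. Hence the layered network
\[
x_{l,\nu}^+=F_0z_{l,\nu}+\sum_\omega G_\omega z_{l-1,\nu/\omega},\quad0\le l\le L,
\]
with $z_{-1,\nu}=0$, is compatible.

Compare two closed-loop trajectories. One starts at the origin. The other differs from it only in subsystem $(0,1)$, whose initial state is $\rho$ times a coordinate vector selecting an entry of $y$ of largest modulus. From now on, $z$ and $x$ denote the difference of the two trajectories. The inputs in layers $l>t+d_0$ agree at time $t$, by unit speed. Induction on $t$ then shows that $z_{l,\nu}(t)=0$ for $l>t+d_0$.

The sums $\tilde z_l=\sum_\nu\nu z_{l,\nu}$ obey $\Pi\tilde z_l^+=F_0\tilde z_l+G\tilde z_{l-1}$. Define
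\[
V(t)=\sum_{l=0}^L\zeta^{t-l}\eta^l\,y\Pi\tilde z_l(t).
\]
For $t<L-d_0$ we have $\tilde z_L(t)=0$, and so \eqref{eq:null} gives
\[
V(t+1)=\sum_{l=0}^L\zeta^{t-l}\eta^l\,y(\zeta F_0+\eta G)\tilde z_l(t)=V(t).
\]
Both trajectories satisfy the state constraints, so $|y\Pi\tilde z_l|\le2J\|y\|_1$. With $q=\max\{|\zeta|,\eta\}$,
\begin{align*}
\rho\|y\|_\infty&=|V(0)|=|V(L-d_0)|\\
&\le2J\|y\|_1|\zeta|^{-d_0}(L+1)q^L,
\end{align*}
as claimed.\qed
\end{pf}

Theorem~\ref{thm:sharp} concerns the worst network compatible with the local data. A particular network may be stabilizable although the test fails.

\section{Illustrative example}\label{sec:example}

Consider unstable scalar plants with input delay $d\ge1$, connected over any graph:
\[
v_i(t+1)=2v_i(t)+u_i(t-d)+\sum_{j\in\mc{N}_i}c_{ij}v_j(t).
\]
Let $\sum_j|c_{ij}|=c$ for every $i$. The state is $x_i=(v_i,u_i(t-d),\dots,u_i(t-1))$. The constraints are $|v_i|\le1$, and a bound of $2$ on the magnitude of present and stored inputs.

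\emph{The RCI hypothesis.} In (b), the disturbance on $v_i$ ranges over an interval of half-width $c_i=\sum_j|c_{ij}|(1-\alpha_j^x)$. It acts for $d+1$ steps before any reaction arrives, so
\[
(2^{d+1}-1)c_i\le\xi_i^x<1-\alpha_i^x.
\]
Taking the $i$ with the smallest $1-\alpha_i^x$ shows that the theorem of \citet{BHT17} requires
\[
c<1/(2^{d+1}-1).
\]

\emph{The local test.} Let $\mbb{Y}_i$ be $\mbb{Z}_i$ with the bound on $v_i$ reduced to $\epsilon$. For $y=(y_0,\dots,y_d)$ and $y_{d+1}=0$, we have $|y|_{\mbb{W}_i}=c\epsilon|y_0|$. A telescoping sum gives
\begin{align*}
|yT_i(\zeta)|_{\mbb{Y}_i}&=\epsilon|1-2\zeta||y_0|+2\sum_{l=1}^{d+1}|y_l-\zeta y_{l-1}|\\
&\ge\bigl(\epsilon|1-2\zeta|+2|\zeta|^{d+1}\bigr)|y_0|,
\end{align*}
and the first line is positive if $y_0=0$ and $y\ne0$. Let $c<1$. The first term in the bracket exceeds $c\epsilon$ for $|\zeta|<(1-c)/2$. The second does so for the remaining $\zeta$, once $\epsilon$ is small. Thus Assumption~\ref{as:hautus} holds for \emph{every} $c<1$, whatever the delay.

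\emph{Explicit plan sets.} Here there are much simpler sets than those of the general design. Choose $\lambda>2/(1-c)$, let $H=d+1$, and put
\[
\mc{P}_i=\{\mb{z}\in\mbb{Z}_i^H:|v(k)|\le\lambda^{k-d}\ \forall k,\ F_{ii}\mb{z}(d)=0\}.
\]
An announced disturbance at unit scale satisfies $|w(k)|\le c\lambda^{k-d}$. It produces $v(k)=\sum_{l\le k}2^{k-l}w(l)$ for $k\le d$, so that
\[
|v(k)|\le\beta\lambda^{k-d},\qquad\beta=\frac{c}{1-2/\lambda}<1.
\]
The input $u(0)=-2v(d)$, followed by zeros, completes this to a plan in $\beta\mc{P}_i$. The same choice of input shows that $\mc{D}_i$ is a PC-set containing $(v,0,\dots,0)$ for $|v|\le\lambda^{-d}$. Assumption~\ref{as:plan} therefore holds with $\xi=0$ and $\alpha=1-\beta$.

For instance, let $d=10$ and $c=0.05$, which is more than one hundred times the RCI limit $1/2047$. With $\lambda=2.25$ we obtain $\alpha=0.55$. Starting with zero stored inputs, Algorithm~\ref{alg} regulates all states with $\max_i|v_i|\le1.65\times10^{-4}$, on every graph. When all $c_{ij}\ge0$, equal initial values grow by $(2+c)^d$ before any input takes effect. Even a centralized controller then cannot raise this bound above $7.7\times10^{-4}$, which is less than five times as large.

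\section{Conclusions}

Nested distributed MPC can be made recursively feasible and exponentially stabilizing without RCI sets and without a decentralized stabilizability assumption. A local Hautus inequality is enough, with one subsystem-sized problem and one transmission per sample. The inequality is strictly weaker than the earlier hypotheses, and the earlier region of attraction is retained whenever the earlier design succeeds. For symmetric box constraints and unit-speed controllers, it gives the exact threshold for size-independent regulation of all networks compatible with the local data.

We have not settled the case of equality in the test, or its sharpness for other constraint shapes, and no optimality of the closed-loop cost is claimed. The general design has a long horizon and a small region, so a systematic way to optimize the plan sets for a given plant would be valuable.

\end{document}
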